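# Matching Can Get It Backwards: Separating Flow Matching from Discriminator-Guided RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) can restore properties of the data that flow matching failed to learn, and distilling the corrected model loses them again. We prove that both effects can occur with unlimited data and perfect optimization. We construct a distribution, generated exactly by a constant-depth ReLU model, under which a linear statistic is positive with probability $1-\delta$. *Every* near-minimizer of the matching loss generates samples on which that statistic is *negative* with probability $1-\delta$, throughout any prescribed compact range of positive sampler noise levels. This holds for networks of any constant depth and polynomial size if $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. It holds unconditionally for models of any size whose interactions involve at most $d^{0.9}$ of the $d$ coordinates. From any of these failed models, and within the same class, discriminator-guided RL with a linear discriminator and unit reward weight recovers the whole distribution to total variation $\delta$. Finally, reward-weighted regression succeeds on a model's own trajectories and fails on re-noised copies of the same samples.

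## 1 Introduction

Flow and diffusion models are fitted by regression on noised data and sampled by applying the fitted network many times (Ho et al., 2020; Lipman et al., 2023). Accurate regression gives accurate stochastic samplers (Chen et al., 2023). Much less is known about the best fit within a restricted class, which is the most that training can deliver.

Beltran-Velez et al. (2026) give evidence that this fit can be the wrong target. Their method, discriminator-guided RL (DRL), uses the logit of a real-versus-generated classifier as a reward. It improves strong ImageNet models with no new data and no change of architecture. A student trained by flow matching on fifty million samples of the improved model does not catch up with it.

They explain this by constructing a field with small loss and a bad probability-flow ODE. That construction does not show that training selects such a field, and they leave its extension to stochastic samplers open. Two questions remain. **(1)** Can the *optimum* of the matching loss miss a simple property of a distribution that the architecture is able to generate? **(2)** If so, can DRL provably recover it in the same architecture?

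We answer both affirmatively. First, for a family of distributions, we determine the output law of every near-minimizer of the matching loss (Theorem 3.2). On one member of the family, matching reverses the brightness of a fixed-size patch (Theorem 3.1). The data come from a small network in the model class, and no polynomial increase in size or constant increase in depth removes the failure.

Second, DRL corrects every such near-minimizer (Theorem 4.1). The network that generated the data is itself nearly optimal for the RL objective, so the construction also proves a distillation gap. We then isolate the cause with two regressions that share their samples, weights and model class but use different intermediate states (Theorem 4.2).

To our knowledge, this is the first separation between optimal flow matching and RL post-training on a realizable distribution.

## 2 Preliminaries

**Flow and Score Matching.** We use the signal-to-noise ratio as time. For $X\sim q$ and an independent Brownian motion $W$, set $Y_t=tX+W_t$. The linear interpolant $sX+(1-s)\xi$ is a rescaling of $Y_t$ at $t=s^2/(1-s)^2$. Velocities and scores are affine functions of a denoiser $f(t,y)$. Fix constants $T\ge200$ and $H\ge2\sqrt T$, and consider any loss

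$$
\mathcal L_q(f)=\int_0^T\mathbb E\big[(f(t,Y_t)-X)^\top\Omega_t\,(f(t,Y_t)-X)\big]\,dt,
\qquad H^{-1}I\preceq\Omega_t\preceq Ht^{-1/2}I. \tag{1}
$$

Conditional flow matching has $\Omega_t=I/(2\sqrt t)$, and likelihood-weighted score matching has $\Omega_t=I$. An *$\varepsilon$-minimizer* has loss within $\varepsilon$ of the infimum over the model class.

**Stochastic Samplers.** For a noise level $\eta\in[1/H,H]$, put $\beta=(1-\eta^2)/2$ and run

$$
dY_t=\big[(1-\beta)f(t,Y_t)+\beta Y_t/t\big]\,dt+\eta\,dW_t. \tag{2}
$$

From time zero this means $Y_t=t^\beta\int_0^ts^{-\beta}[(1-\beta)f\,ds+\eta\,dW_s]$. Our data lie in a finite set $\mathcal X\subset[-A,A]^d$ with $A=O(\sqrt{\log d})$. The output is the point of $\mathcal X$ nearest to $Y_T/T$, and its law is $p_{f,\eta}$. The case $\eta=1$ is the memoryless SDE used for RL (Domingo-Enrich et al., 2025). There we write $p_f$ for the output law and $\mathbb P_f$ for the path law.

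We use two standard facts.

* **(F1)** If $f$ is the posterior mean of a bounded law, then (2) preserves the marginals of $tX+W_t$. This follows from the Fokker–Planck equation, because the score is $f-y/t$. It also holds from time zero, since both laws approach $\mathcal N(0,tI)$ in total variation as $t\downarrow0$. For $\eta=1$ the path laws agree as well (El Alaoui and Montanari, 2022).
* **(F2)** By Girsanov's theorem, (2) has a unique weak solution for bounded measurable $f$. The path KL divergence from $f$ to $f'$ is $\frac{(1-\beta)^2}{2\eta^2}\mathbb E_f\int|f-f'|^2dt$. The prefactor is at most $H^2/2$.

**RL Post-training.** Given a base model $f$ and a feature $\phi$, DRL takes as its reward $r$ the logit of a discriminator between $q$ and $p_f$ that sees only $\phi$. At unit reward weight it maximizes

$$
J(f')=\mathbb E_{p_{f'}}[r]-\mathrm{KL}(\mathbb P_{f'}\,\|\,\mathbb P_f). \tag{3}
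$$

**Model Classes.** All denoisers are measurable and take values in $[-A,A]^d$. A *small network* is a ReLU network in $(t,y)$ with depth at most $D_0$ and with size and weights at most $d^{D_0}$, in which each output reads at most $d^{0.1}$ coordinates of $y$. The constant $D_0$ is fixed by the construction. A *model class* $\mathcal F$ is any set of denoisers containing the small networks. We consider two restrictions on it.

* **Bounded depth, $\mathcal C_D$.** For each $t$, a threshold circuit of depth $D$ and size $d^D$ computes every coordinate of $f(t,y)$ to within $d^{-3}$ from a binary approximation of $y\in[-d,d]^d$. For suitable $D$, this covers ReLU networks of any constant depth with polynomial size and weights, and constant-depth log-precision transformers (Merrill and Sabharwal, 2023).
* **Bounded interactions, $\mathcal I$.** Each coordinate of $f(t,\cdot)$ is a finite sum of arbitrary functions, each reading at most $d^{0.9}$ coordinates. This covers networks of any size and depth with receptive field at most $d^{0.9}$.

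Our constructions exist along an increasing sequence of dimensions. A statement holds *for restricted classes* if it holds in both of the following senses:

1. for all large $d$ in the sequence and every model class $\mathcal F\subseteq\mathcal I$;
2. assuming $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$ (nonuniform), for every $D$, for infinitely many $d$ in the sequence, and for every model class $\mathcal F\subseteq\mathcal C_D$.

For a given $D$, the same dimensions serve in all our statements.

## 3 The Obstruction: What the Best Fit Generates

We begin with the first question. A model class can contain an exact generator of the data while the loss rejects it in favor of models that produce the opposite.

**Theorem 3.1 (Matching reverses a realizable property).** *For every $\delta\in(0,1/4)$ there are constants $\varepsilon>0$, $D_0$ and $M$, and an increasing sequence of dimensions, with the following property. In each dimension there are a data space $\mathcal X$, a small network $f_\star$, and a linear function $\phi:\mathcal X\to\{\pm1\}$ of the first $M$ coordinates such that $q:=p_{f_\star}$ satisfies*

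$$
q(\phi=1)\ge1-\delta,\qquad \mathrm{TV}(p_{f_\star,\eta},q)\le\delta\quad\text{for all }\eta\in[1/H,H].
$$

*For restricted classes, every $\varepsilon$-minimizer $f$ of any loss (1) satisfies*

$$
p_{f,\eta}(\phi=1)\le\delta\quad\text{for all }\eta\in[1/H,H].
$$

The theorem concerns the population loss, so neither sample size nor gradient noise is involved. It assumes no smoothness of $f$. The property has a Lipschitz constant independent of $d$, and $\Omega_t$ may emphasize its direction within the bounds in (1).

**The construction.** A sample $X=(U,V)$ consists of a *patch* $U\in\mathbb R^M$ and a *tape* $V\in\{\pm A\}^{d-M}$. Let $G$ be an alternating group on at least five letters, and let $M=|G|$. The tape encodes a uniformly random word over $G$, a tree of its partial products, and its full product $g$ (Appendix B.1). Index the patch coordinates by $G$ and put

$$
w_a=e_a-\frac{\mathbf 1}{2M},\qquad\text{so that}\qquad \langle w_a,w_{a'}\rangle=\mathbf 1\{a=a'\}-\frac3{4M}. \tag{4}
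$$

For a constant $\kappa$, let $\mathcal U=\{\pm\kappa w_a:a\in G\}$ and $\mathcal X=\mathcal U\times\{\pm A\}^{d-M}$. The brightness $\phi(x)=(2/\kappa)\sum_{a\in G}x_a$ equals $c$ when the patch is $c\kappa w_a$.

A *kernel* $\mu=(\mu_a)_{a\in G}$ is a family of fully supported laws on $\mathcal U$ that does not depend on $d$. It defines a law $q_\mu$: draw the tape, then draw $U\sim\mu_g$. Write $\bar\mu=M^{-1}\sum_a\mu_a$ and $C_\mu=1/\min_{a,u}\mu_a(u)$. The posterior mean of a law $\omega$ on $\mathcal U$ is

$$
m[\omega](y)=\frac{\sum_uu\,\omega(u)e^{\langle u,y\rangle}}{\sum_u\omega(u)e^{\langle u,y\rangle}}.
$$

Define a new kernel $\Phi_\eta\mu$ as follows. Start at $Y_1=U+\xi$ in $\mathbb R^M$, with $U\sim\bar\mu$ and $\xi$ standard Gaussian. Run (2) on $[1,T]$ with denoiser $m[\mu_a]$. Then $(\Phi_\eta\mu)_a$ is the law of $Y_T/T$ rounded to $\mathcal U$.

**Theorem 3.2 (The law learned by matching).** *Fix $G$, $\kappa$, a kernel $\mu$ and $\varepsilon\in[0,1]$. Let $q'$ be a law on $\mathcal X$ with $\mathrm{TV}(q',q_\mu)\le d^{-2}$. For restricted classes, every $\varepsilon$-minimizer $f$ of $\mathcal L_{q'}$ satisfies*

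$$
\mathrm{TV}\big(p_{f,\eta},\,q_{\Phi_\eta\mu}\big)\le\sqrt{C_\mu H^3\varepsilon}+o(1)
$$

*as $d\to\infty$, uniformly in $f$, $\Omega$ and $\eta\in[1/H,H]$. Moreover, a small network $B_\mu$ is an $o(1)$-minimizer, and for it the distance is $O(d^{-3})$.*

**Why the sign reverses.** The noisy tape determines $g$ very early, but no restricted model can extract it until almost time $1$. From time $1$ onward a small network can read it, because the partial products have been filled in one level at a time.

Suppose the data patch almost always lies on the axis $w_g$. An optimal model commits to a patch $c\kappa w_a$ before it can see $g$, so typically $a\ne g$. On training inputs, $g$ is more reliable evidence than the noisy patch. Once $g$ is readable, the loss therefore forces the model to move the patch onto the axis $w_g$. By (4), the nearer point on that axis is $-c\kappa w_g$. The generator $f_\star$ makes the same correction but begins with the opposite sign, and the loss penalizes it for doing so. Appendix B gives the proofs.

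## 4 The Repair: Discriminator-Guided RL

We turn to the second question. Since $\phi$ takes two values, the optimal logistic discriminator on $\phi$ is affine, with logit

$$
r_f(c)=\log\frac{q(\phi=c)}{p_f(\phi=c)}.
$$

Estimating it amounts to estimating two probabilities, and takes a number of samples independent of $d$.

**Theorem 4.1 (DRL recovers the distribution).** *The objects in Theorem 3.1 can be chosen so that the following also holds for restricted classes. Let $f$ be any $\varepsilon$-minimizer of $\mathcal L_q$, and let $r$ be any function of $\phi$ with $|r-r_f|\le\varepsilon$. Every $f'\in\mathcal F$ with $J(f')\ge\sup_{\mathcal F}J-\varepsilon$ satisfies*

$$
\mathrm{TV}(p_{f'},q)\le\delta.
$$

*Moreover, $J(f_\star)$ is within $\delta$ of the supremum of $J$ over all denoisers.*

The discriminator sees one bit, yet the guarantee covers all $d$ coordinates and excludes mode collapse. RL searches the same class as pretraining.

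**The distillation gap.** By the last claim, $f_\star$ is a nearly optimal RL teacher, and its samples have law exactly $q$. Theorem 3.1 therefore says that a student fitted to unlimited teacher samples loses essentially all that RL gained. This remains true if the student is much larger than the teacher or is initialized at it.

**Where the regression takes place.** Beltran-Velez et al. (2026, Appendix A) hypothesize that reward-weighted matching inherits the limitations of matching. To examine this, roll out a base model $f$ and weight each trajectory by $e^{r_f}$ at its output. The *re-noised loss* applies (1) to the weighted outputs. The *trajectory loss* regresses on the increments of the rollouts themselves:

$$
\mathcal R(f')=\mathbb E_{\mathbb P_f}\Big[e^{r_f}\Big(\tfrac12\int_0^T|f'(t,Y_t)|^2dt-\int_0^T\langle f'(t,Y_t),dY_t\rangle\Big)\Big]. \tag{5}
$$

Both are least-squares problems aimed at the same tilted distribution.

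**Theorem 4.2 (Re-noising undoes the reward).** *The same objects can be chosen so that, for restricted classes, some small network $f$ is an $\varepsilon$-minimizer of $\mathcal L_q$ with the following two properties.*

1. *Every $\varepsilon$-minimizer $f'$ of its re-noised loss has $p_{f',\eta}(\phi=1)\le\delta$ for all $\eta\in[1/H,H]$.*
2. *Every $\varepsilon$-minimizer $f'$ of its trajectory loss has $\mathrm{TV}(p_{f'},q)\le\delta$.*

In this example, what RL contributes is training on the states the sampler visits. One regression suffices, without reward gradients. Appendix C gives the proofs.

## 5 Related Work

Three lines of work are closest to ours.

**Limits of Denoising.** Montanari and Vu (2025) use conjectured information–computation gaps to construct nearly optimal polynomial-time drifts that sample incorrectly. They also rule out all near-optimal drifts that are suitably Lipschitz and act optimally on pure noise. Their polynomial-time setting allows unbounded depth, which our class $\mathcal C_D$ does not. For our classes the failure needs neither side condition, and rests on a worst-case assumption or on none.

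Dogariu and Bruna (2026) give laws generated by narrow flows whose denoising drifts require very wide two-layer networks. That bounds the approximation error of the drift, whereas we identify the law generated by the best approximation, at every constant depth. Liu (2025) shows that shallow diffusions can perform serial computation when freed from score matching.

**Imitation Learning and Post-training.** The advantage of on-policy training is classical (Ross et al., 2011). Our reversal is related to the delusions described by Ortega et al. (2021), in which a sequence model treats its own outputs as evidence. Luo (2026) traces instabilities of reward-weighted regression to the difference between a model's velocity and that of its re-noised samples. The loss (5) is the cross-entropy objective of path-integral control (Kappen and Ruiz, 2016). Our contribution is its separation from the re-noised loss.

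**Hardness from Group Products.** We use the theorem of Barrington (1989) and the randomization of Kilian (1988). The resulting average-case hardness is known (see Miles and Viola, 2013), and Moitra et al. (2020) use group products to prove hardness of inference on trees. We prove the version we need in Lemma B.2. Parity secret sharing is also standard.

## 6 Conclusions

Flow matching asks a network to follow one prescribed route from noise to data. A restricted network may be unable to follow that route while still able to reach the data by another. We showed that its best imitation of the prescribed route can generate nearly the opposite of the data, and that a reward learned from the same data selects a route that works. It remains open whether gradient-based RL finds that route efficiently, and how much of the gap in image models arises from late revision of early choices.

# Appendix

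## A Limitations

**Scope of the construction.** The data are artificial, the dimensions are very large, and the construction depends on $\delta$, $T$ and $H$. The tolerance $\varepsilon$ is small but independent of $d$. The bounded-depth case is conditional.

**Samplers.** We work in continuous time. The noise level may be any prescribed positive constant, but we make no claim at $\eta=0$. The guarantees for arbitrary RL solutions use the memoryless sampler.

**Optimization.** We compare the near-optima of objectives and do not analyze gradient descent. The distillation gap is proved for the teacher $f_\star$, and Theorem 4.2 for one explicit base model.

## B Proofs for Section 3: What the Best Fit Generates

A quantity is *negligible* if it is $O(d^{-j})$ for every $j$. Until Appendix B.4, the group, $\kappa$ and the kernels are fixed while $d\to\infty$.

### B.1 The tape

For a large integer $L$, set

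$$
k=L^L,\qquad n=k^{30},\qquad N_\ell=k\lceil\log L\rceil^{\ell}\quad(0\le\ell\le30L).
$$

Then $N_\ell=k^{1+o(1)}$ uniformly in $\ell$. For a standard Gaussian $\xi$, let

$$
\theta(s)=\mathbb E\tanh(s+\sqrt s\,\xi)=\mathbb E\tanh^2(s+\sqrt s\,\xi)=1-e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,\xi). \tag{6}
$$

The second equality holds because $\tanh$ is the posterior mean of a uniform sign. The third is a Gaussian change of measure. Thus $\theta$ increases strictly from $0$ to $1$. Define $s_\ell$ by $\theta(s_\ell)^{N_\ell}=1/k$, and put $A^2=s_{30L}$ and $t_\ell=s_\ell/A^2$. Then $t_0<\dots<t_{30L}=1$.

Place a uniform word $z\in G^n$ at the leaves of an $L$-ary tree of height $30L$. Label each internal node by the ordered product of its children, so that the root has label $g=z_1\cdots z_n$. Represent a label by $M$ signs, with $+1$ in its own position and $-1$ elsewhere. The tape $V$ stores each sign $b$ as follows, independently given $z$.

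* At a leaf, it stores $k$ copies of $Ab$.
* At level $\ell\ge1$, it stores $k^2$ independent *blocks*. Each block is $A$ times a uniform element of $\{\pm1\}^{N_\ell}$ with product $b$.

The total dimension is $d=k^{33+o(1)}$. Write $Y_t=(Y_t^U,Y_t^V)$.

Define an estimate $\zeta_t$ of the tape. If $j$ belongs to a leaf and $t\le t_0$, let $\zeta_{t,j}$ be the posterior mean of $V_j$ given the observations of that leaf alone. In all other cases let $\zeta_{t,j}=\mathbb E[V_j\mid z,Y_t^V]$.

**Lemma B.1 (Properties of the tape).**

*(a) We have $t_0\to1$ and $A^2=(2+o(1))\log k$.*

*(b) For $t\le t_0$, the law of the observations above the leaves, given $z$, is within negligible total variation of a law that does not depend on $z$.*

*(c) There are small networks $\psi$ and $\hat e$, reading only the tape, with*

$$
\int_0^Tt^{-1/2}\,\mathbb E|\psi(t,Y_t^V)-\zeta_t|^2dt=O(d^{-7}),\qquad \sup_{1\le t\le T}\mathbb E|\hat e(Y_t^V)-e_g|^2=O(d^{-7}).
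$$

*(d) The first bound in (c) also holds with $\zeta_t$ replaced by $\mathbb E[V\mid Y_t^V]$ for $t<1$ and by $\mathbb E[V\mid g,Y_t^V]$ for $t\ge1$.*

*Intuition.* A parity becomes visible only when nearly all its shares are resolved, which happens abruptly. Each level stays hidden until the level below is readable. The denoiser thus needs only one level of multiplication at a time, and all the internal levels appear within the short window $[t_0,1]$.

*Proof.* **Step 1: Locate the window.** By (6), $1-\theta(s)=e^{-(1/2+o(1))s}$ as $s\to\infty$. Also $1-\theta(s_\ell)=1-k^{-1/N_\ell}=k^{-1+o(1)}$. Hence $s_\ell=(2+o(1))\log k$ uniformly in $\ell$, which proves (a).

**Step 2: Level $\ell$ is hidden until $t_{\ell-1}$.** Consider a block with product $b$ and observations $y_j$. Put $x_j=\tanh(Ay_j)$, $\Pi=\prod_jx_j$, $\Pi_{-j}=\prod_{i\ne j}x_i$ and $\theta=\theta(A^2t)$. Let $\mathbb E_0$ refer to observations of independent uniform signs. Relative to that law, the observations have density $1+b\Pi$, and $\mathbb E_0\Pi^2=\theta^{N_\ell}$. The posterior mean of the $j$th sign given $b$ is

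$$
\frac{x_j+b\Pi_{-j}}{1+b\Pi}=x_j+\frac{b\Pi_{-j}(1-x_j^2)}{1+b\Pi}. \tag{7}
$$

For $t\le t_{\ell-1}$ we have $\theta^{N_\ell}\le k^{-\lceil\log L\rceil}$, which is negligible. Each block is within $\theta^{N_\ell/2}$ of the reference law in total variation. Summing over blocks proves (b).

The last term of (7) is bounded by $2$ and has mean absolute value at most $\mathbb E_0|\Pi_{-j}|\le\theta^{(N_\ell-1)/2}$. So $Ax_j$ is negligibly far from $\zeta_{t,j}$ in mean square for $t\le t_{\ell-1}$.

**Step 3: Level $\ell$ is readable from $t_\ell$.** Given $b$, the variable $b\Pi\in[-1,1]$ has mean and second moment $\theta^{N_\ell}$. This is at least $1/k$ for $t\ge t_\ell$. Let $S$ be the sum of $\Pi$ over the $k^2$ blocks storing $b$. Bernstein's inequality gives $\Pr(bS<1)\le e^{-k/11}$.

For a leaf sign, let $S$ instead be the sum of its $k$ observations. A Gaussian tail bound makes $\Pr(bS<1)$ negligible for $t\ge t_0$. In both cases, clipping $S$ to $[-1,1]$ returns $b$ except with negligible probability. At the root this gives a formula for $\hat e$.

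**Step 4: Write down the denoiser.** At a leaf, use $A(2\operatorname{softmax}(2AS)-\mathbf 1)$ for $t\le t_0$, where $S\in\mathbb R^M$ collects the sums from Step 3. This equals $\zeta_t$. Afterwards use $A$ times the decoded signs.

At level $\ell\ge1$, use $Ax_j$ until $t_{\ell-1}$. Afterwards decode the $L$ children and compute $b$ from them. The indicator of each parent label is a sum of at most $M^L=k^{o(1)}$ products of indicators of child labels. Then output $A$ times the left side of (7), with the denominator replaced by $\max(1+b\Pi,d^{-9})$. Because $1+b\Pi$ is the density of the observations, this replacement matters with probability at most $d^{-9}$.

Interpolate each change of formula over a time interval of length $d^{-9}$, and clip all quantities to their intended ranges. The integrated squared error is $O(A^2d^{-8})$. Each output reads $k^{3+o(1)}\le d^{0.1}$ coordinates.

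**Step 5: Realize the formulas by ReLU networks.** We may restrict to $y\in[-d,d]^d$, whose complement has negligible probability. The formulas have a bounded number of stages. Each stage has polynomially bounded range and Lipschitz constant. Its entries are linear functions, functions of boundedly many variables, or products of numbers $x_i\in[-1,1]$.

Products reduce to the first two kinds. For $\iota\in(0,1)$, the expression

$$
\exp\Big(\sum_i\log\max(|x_i|,\iota)\Big)\cos\Big(\pi\sum_i\operatorname{clip}_{[0,1]}\frac{\iota-x_i}{2\iota}\Big)
$$

equals $\prod_ix_i$ if all $|x_i|\ge\iota$. Otherwise both have absolute value at most $\iota$.

Piecewise-linear interpolation approximates a polynomially Lipschitz function of boundedly many variables, to any inverse-polynomial accuracy, by a ReLU network of bounded depth and polynomial size. Errors grow only polynomially through the stages. Taking $\iota$ and these accuracies small enough gives error $d^{-5}$ per output, which proves (c).

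**Step 6: Remove the conditioning on $z$.** Where $\zeta_{t,j}=\mathbb E[V_j\mid z,Y_t^V]$, claim (d) follows from conditional Jensen's inequality, since $\psi$ depends only on $Y_t^V$ and $g$ only on $z$.

For a leaf coordinate at $t\le t_0$, part (b) shows that $(V_j,Y_t^V)$ is negligibly far from a law under which $\zeta_{t,j}$ is the posterior mean. Its excess squared risk is therefore negligible. That excess equals $\mathbb E|\zeta_{t,j}-\mathbb E[V_j\mid Y_t^V]|^2$. ∎

### B.2 Restricted models cannot see the product

Call a map $y:G^n\to[-d,d]^d$ *letterwise* if each coordinate depends on at most one letter. Call a denoiser $f$ *blind* if the numbers

$$
\Gamma(a)=\mathbb E\big[f_i(t,y(z))\,\chi(z)\mid g=a\big],\qquad a\in G,
$$

differ by at most $d^{-2}$ for every $t$, every $i$, every letterwise $y$, and every $[-1,1]$-valued function $\chi$ of one letter.

**Lemma B.2 (Blindness).** *For large $L$, every member of $\mathcal I$ is blind. If $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, then for each $D$ there are infinitely many $L$ for which every member of $\mathcal C_D$ is blind.*

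*Proof.* Any $n-1$ letters are jointly independent of $g$. Since $d^{0.9}+1<n$, the function $\Gamma$ is constant when $f\in\mathcal I$.

For the second claim we use Barrington's theorem: for a finite nonsolvable group, deciding whether a word multiplies to the identity is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions. Suppose that for every large $L$ some $f\in\mathcal C_D$ is not blind, and fix a witness $(t,i,y,\chi)$. Hardwiring $y$ and $\chi$ gives a constant-depth, polynomial-size threshold circuit that computes $f_i(t,y(z))\chi(z)$ to within $O(d^{-3})$.

Let $x\in G^n$ have product $v$, and let $a,a'\in G$. For independent uniform $h_1,\dots,h_{n-1}\in G$, the word

$$
(ax_1h_1,\ h_1^{-1}x_2h_2,\ \dots,\ h_{n-1}^{-1}x_na')
$$

is uniform among words with product $ava'$. Average polynomially many parallel evaluations. By Hoeffding's inequality, this estimates all the numbers $\Gamma(ava')$ to within $d^{-2}/(4M)$, with failure probability below $M^{-n}$. Some fixed choice of the randomness therefore works for every $x$. Accept if every estimate is within $d^{-2}/(2M)$ of $\Gamma(aa')$.

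This circuit accepts when $v$ is the identity. Otherwise the conjugates of $v$ generate $G$, because $G$ is simple. A minimizer and a maximizer of $\Gamma$ are then joined by fewer than $M$ right multiplications by conjugates of $v$. Each such step has the form $aa'\mapsto ava'$, and one of them changes $\Gamma$ by more than $d^{-2}/M$. So the circuit rejects.

Consecutive values of $n$ are polynomially related, so padding with identities handles all word lengths. Hence $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎

From now on we use only that $\mathcal F$ contains the small networks and that all its members are blind.

### B.3 Proof of Theorem 3.2

*Intuition.* We compare $f$ with a reference denoiser that ignores $g$ before time $1$ and is told $g$ afterwards. Its residual is almost orthogonal to every blind field, so all near-minimizers are close to it on training inputs. Its rollouts have bounded density relative to those inputs, so the closeness carries over to sampling.

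*Proof.* **Step 1: Define the reference.** Let

$$
m^\circ_\mu=\begin{cases}\big(m[\bar\mu](Y_t^U),\ \mathbb E[V\mid Y_t^V]\big),&t<1,\\ \big(m[\mu_g](Y_t^U),\ \mathbb E[V\mid g,Y_t^V]\big),&t\ge1.\end{cases}
$$

Before time $1$ this is the posterior mean of the product law $\bar\mu\otimes\mathrm{Law}(V)$. Afterwards it is the posterior mean of $q_\mu$ given $g$.

Let $B_\mu$ have tape part $\psi$. Its patch part approximates $m[\bar\mu]$ before time $1$ and $\sum_a\hat e_a\,m[\mu_a]$ afterwards, and is clipped to $[-\kappa,\kappa]^M$. By Lemma B.1 and Steps 4–5 of its proof, $B_\mu$ can be taken to be a small network satisfying, under $q_\mu$,

$$
\int_0^Tt^{-1/2}\,\mathbb E|B_\mu-m^\circ_\mu|^2dt=O(d^{-7}). \tag{8}
$$

**Step 2: Show that the residual is almost orthogonal.** The loss conditional on any sample is $O(A^2d)$. Replacing $q'$ by $q_\mu$ therefore changes every loss by $o(1)$. Let $\langle\cdot,\cdot\rangle_\Omega$ be the inner product defined by (1) under $q_\mu$. For $f\in\mathcal F$ put $F=f-B_\mu$. Then

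$$
\mathcal L_{q'}(f)-\mathcal L_{q'}(B_\mu)=\|F\|_\Omega^2+2\langle F,R\rangle_\Omega+o(1),
$$

where $R_t=(m_\mu^{\circ,U}-U,\ \zeta_t-V)$ and $m_\mu^{\circ,U}$ is the patch part of $m^\circ_\mu$. Here we replaced $B_\mu-X$ by $R$ using (8), Lemma B.1(c) and $\|F\|_\Omega=O(A\sqrt d)$. Split the coordinates and times of $R$ into three groups.

*Exact residuals.* These are the patch coordinates at $t\ge1$, the leaf coordinates at $t>t_0$, and all the other tape coordinates. Given $z$, the patch and the tape are independent, and the patch has law $\mu_g$. Hence $\mathbb E[R_{t,j}\mid z,Y_t]=0$, and this group contributes zero.

*The patch during $t_0<t<1$.* Its residual has norm at most $2\kappa$. By Cauchy–Schwarz it contributes $O(\sqrt{1-t_0})\|F\|_\Omega=o(1)\|F\|_\Omega$.

*The patch and the leaves at $t\le t_0$.* We claim that $\mathbb E[F_iR_{t,j}]=O(Ad^{-2})$ for every $i$. By Lemma B.1(b), at negligible cost we may replace the observations above the leaves by a draw independent of everything else. Condition on that draw and on the Gaussian noise in the patch and leaves. Except on an event of negligible probability, for each fixed patch value $u$, the input to $F$ is then a letterwise function of $z$. Also $R_{t,j}/(2A)$ is a $[-1,1]$-valued function of at most one letter.

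Let $\Gamma_u(a)$ be the mean of $F_iR_{t,j}$ given $g=a$ and $U=u$. Since $f$ and $B_\mu$ are blind,

$$
\frac1M\sum_{a,u}\mu_a(u)\Gamma_u(a)=\frac1M\sum_{a,u}\bar\mu(u)\Gamma_u(a)+O(Ad^{-2}).
$$

The sum on the right corresponds to drawing $U\sim\bar\mu$ independently of $z$. Now average over the noise. Under this modified law the patch, the individual leaves and the replacement draw are independent. Thus $R_{t,j}$ has conditional mean zero given the input to $F$, which proves the claim. Since $\sum_{i,j}|(\Omega_t)_{ij}|\le Hd^{3/2}t^{-1/2}$, the group contributes $O(Ad^{-1/2})=o(1)$.

Combining the three groups,

$$
\mathcal L_{q'}(f)-\mathcal L_{q'}(B_\mu)\ge\|F\|_\Omega^2-o(1)\big(1+\|F\|_\Omega\big).
$$

So $B_\mu$ is an $o(1)$-minimizer, and every $\varepsilon$-minimizer has $\|F\|_\Omega^2\le\varepsilon+o(1)$. Together with (8), this gives

$$
\int_0^T\mathbb E|f-m^\circ_\mu|^2dt\le H\varepsilon+o(1)\quad\text{under }q_\mu. \tag{9}
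$$

**Step 3: Analyze the reference rollouts.** Run (2) with $m^\circ_\mu$ until time $1$. Draw $g$ from its posterior given $Y_1^V$, and continue with $m^\circ_\mu$ using that value. Call the joint law of $g$ and the path $\mathbb P^\circ_\mu$.

By (F1), the marginals up to time $1$ are those of the noised product law. In particular, $g$ is uniform and independent of the patch path up to time $1$. Since $\bar\mu\le C_\mu\mu_a$ for all $a$,

$$
\mathrm{Law}_{\mathbb P^\circ_\mu}\le C_\mu\,\mathrm{Law}_{q_\mu}\qquad\text{for }Y_t\text{ if }t<1,\text{ and for }(g,Y_t)\text{ if }t\ge1. \tag{10}
$$

For $t>1$ this follows from the case $t=1$, because the transition kernel given $g$ preserves the training marginals given $g$.

Given $g$, the patch and the tape evolve independently after time $1$. The rounded patch has law $(\Phi_\eta\mu)_g$. The tape has its correct noised law given $g$, so rounding recovers a correctly distributed tape except with probability $de^{-A^2T/2}\le d^{-5}$. The output is therefore within $d^{-5}$ of $q_{\Phi_\eta\mu}$.

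**Step 4: Transfer to $f$.** Let the sampler driven by $f$ also draw $g$ at time $1$ by the same rule, and ignore it. Apply (F2) on $[0,1]$ and on $[1,T]$. By (9) and (10), the KL divergence from $\mathbb P^\circ_\mu$ to this process is at most $C_\mu H^3\varepsilon/2+o(1)$. Pinsker's inequality gives the stated bound. For $B_\mu$, using (8) in place of (9) shows that the path laws are within $O(d^{-3})$. ∎

**Remark.** For $\Omega_t=I$, the minimum loss exceeds the unrestricted Bayes loss by at most $2\log M+o(1)$, which is $O(1/d)$ per coordinate. Indeed, after time $1$ the reference has no excess risk. Before time $1$, (F2) and data processing bound its excess risk by $2\,\mathrm{KL}(q_\mu\|\bar\mu\otimes\mathrm{Law}(V))=2I(U;g)\le2\log M$.

### B.4 The reversal and the proof of Theorem 3.1

The remaining calculation takes place in $\mathbb R^M$. Fix $G$ and let $\kappa\to\infty$. For $\alpha\in(0,1)$, call a family of kernels *$(\alpha,\gamma)$-sharp* if, for every $a$,

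$$
\mu_a(\kappa w_a)\to\alpha,\qquad \mu_a(u)\le e^{-\gamma\kappa^2}\ \text{ for }u\ne\pm\kappa w_a\text{ and all large }\kappa.
$$

Put $\alpha^\dagger=(1-1/M)(1-\alpha)+\alpha/M$.

**Lemma B.3 (Reversal).** *Let $\mu$ be $(\alpha,\gamma)$-sharp with $2\le\gamma\le20$. Run (2) on $[1,T]$ with denoiser $m[\mu_g]$ from $Y_1=c\kappa w_a+\xi$. Set $w^*=cw_g$ if $a=g$, and $w^*=-cw_g$ otherwise. There is $c_0>0$ such that the following hold uniformly in $\eta\in[1/H,H]$.*

*(a) With probability $1-O(e^{-c_0\kappa^2})$, the output is $\kappa w^*$. On the same event, $m[\mu'_g](Y_t)=\kappa w^*+O(e^{-c_0\kappa^2})$ throughout $[1,T]$, for any fixed sharp family $\mu'$ with exponent at least $2$.*

*(b) The masses that $(\Phi_\eta\mu)_g$ gives to $\kappa w_g$ and $-\kappa w_g$ tend to $\alpha^\dagger$ and $1-\alpha^\dagger$.*

*(c) The family $\Phi_1\mu$ is $(\alpha^\dagger,\gamma-5)$-sharp.*

*Proof.* **Step 1: Find a tube on which the denoiser is nearly constant.** Let $\bar y_t=t^\beta cw_a+(t-t^\beta)w^*$, and suppose $|y-\bar y_t|\le1/(4M)$. By (4), both $cw_a$ and $w^*$ have inner product at least $3/(4M)$ with $w^*$. Hence $\langle2w^*,y\rangle\ge1/M$.

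For $w\in\mathcal U/\kappa$ other than $\pm w^*$, we have $\langle w-w^*,cw_a\rangle\le1$ and $\langle w-w^*,w^*\rangle\le-1/2$. Since $\beta\le1/2$,

$$
\langle w-w^*,y\rangle\le\tfrac32\sqrt t-\tfrac12t+\tfrac1{2M}\le\tfrac98+\tfrac1{2M}\le\tfrac32.
$$

Consider the posterior weights at the point $\kappa y$, relative to the weight of $\kappa w^*$. The weight of $-\kappa w^*$ is $O(e^{-\kappa^2/M})$, and every other weight is $O(e^{-2\kappa^2+3\kappa^2/2})$. So $m[\mu'_g](\kappa y)$ is exponentially close to $\kappa w^*$.

**Step 2: The path stays in the tube.** From (2),

$$
\frac{Y_t}\kappa-\bar y_t=t^\beta\Big[\frac\xi\kappa+\int_1^ts^{-\beta}\Big((1-\beta)\Big(\frac{m[\mu_g](Y_s)}\kappa-w^*\Big)ds+\frac\eta\kappa\,dW_s\Big)\Big].
$$

Until the first exit from the tube, the drift integral is exponentially small. The Gaussian maximal inequality then bounds the exit probability by $O(e^{-c_0\kappa^2})$.

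Finally, $|\bar y_T/T-w^*|\le2/\sqrt T<0.15$, while distinct points of $\mathcal U/\kappa$ are more than $1.3$ apart. Rounding therefore gives $\kappa w^*$, proving (a). Under $\bar\mu$, in the limit, $a$ is uniform and independently $c=1$ with probability $\alpha$. This proves (b).

**Step 3: Bound the remaining masses.** For $\eta=1$, (F1) represents the process as follows. Draw $U'$ from the posterior of $\mu_g$ given $Y_1=U+\xi$, and continue with constant drift $U'$. For $u\ne\pm\kappa w_g$,

$$
\Pr(U'=u)\le\frac{\mu_g(u)}{\mu_g(\kappa w_g)}\,\mathbb Ee^{\langle u-\kappa w_g,\,U+\xi\rangle}=O\big(e^{-(\gamma-4)\kappa^2}\big).
$$

Moreover, $Y_T/T-U'=(U-U')/T+\xi'/\sqrt T$ with $\xi'$ standard Gaussian. If rounding does not return $U'$, then $\xi'/\sqrt T$ has a component of at least $\kappa/2$ in one of at most $4M^2$ fixed directions. This has probability at most $4M^2e^{-T\kappa^2/8}\le4M^2e^{-25\kappa^2}$. Full support holds because $Y_T$ has a positive density. This proves (c). ∎

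*Proof of Theorem 3.1.* Put $\rho=\delta/2$. Let $\nu_a$ give mass $e^{-20\kappa^2}$ to each $u\ne\pm\kappa w_a$, and divide the rest between $\kappa w_a$ and $-\kappa w_a$ in the ratio $\rho:(1-\rho)$. Set

$$
\mu=\Phi_1\nu,\qquad f_\star=B_\nu,\qquad q=p_{f_\star}.
$$

By Lemma B.3, $\mu$ is $(\rho^\dagger,15)$-sharp. By Theorem 3.2, $\mathrm{TV}(q,q_\mu)=O(d^{-3})$.

We have $\rho^\dagger=1-\rho+O(1/M)$ and $\rho^{\dagger\dagger}=\rho+O(1/M)$. Choose $M$ so that both errors are below $\delta/8$. By Lemma B.3(b), we may then choose $\kappa$ so that, for all $\eta\in[1/H,H]$,

$$
q_\mu(\phi=1)\ge1-\tfrac34\delta,\qquad \mathrm{TV}(q_{\Phi_\eta\nu},q_\mu)\le\tfrac12\delta,\qquad q_{\Phi_\eta\mu}(\phi=1)\le\tfrac34\delta.
$$

Choose $\varepsilon$ with $\sqrt{C_\mu H^3\varepsilon}\le\delta/8$. For large $d$, Theorem 3.2 applied to $\nu$ gives the claims about $f_\star$. Applied to $\mu$ with $q'=q$, it gives the claim about every $\varepsilon$-minimizer. ∎

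## C Proofs for Section 4: Discriminator-Guided RL

Keep $\nu$, $\mu$ and $f_\star$ as above, and set

$$
\sigma=\Phi_1\mu,\qquad r_\infty(c)=\log\frac{\bar\mu(\phi=c)}{\bar\sigma(\phi=c)},\qquad \sigma'_a(u)=e^{r_\infty(\phi(u))}\sigma_a(u).
$$

The kernels $\nu$, $\mu$ and $\sigma$ are equivariant under permutations of the patch coordinates. Thus $\sigma_a(\phi=c)$ does not depend on $a$, and $\sigma'$ is a kernel. By Lemma B.3, $\sigma$ is $(\rho^{\dagger\dagger},10)$-sharp and $\sigma'$ is $(\rho^\dagger,9)$-sharp.

Write $x\approx y$ if $|x-y|$ can be made arbitrarily small by taking $M$, $\kappa$, $1/\varepsilon$ and $d$ large, in that order. This is the order used for Theorem 3.1, so all three theorems hold for one choice of parameters. Since $\sigma'$ and $\mu$ have the same limiting masses,

$$
\mathrm{TV}(q_{\sigma'},q)\approx0. \tag{11}
$$

### C.1 The generator is almost the tilted base model

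Take $\eta=1$ in the reference processes. Evaluate rewards at the brightness of the output, and define

$$
\Lambda^\circ=r_\infty+\log\frac{d\mathbb P^\circ_\mu}{d\mathbb P^\circ_\nu}.
$$

**Lemma C.1.** *Under both $\mathbb P^\circ_\mu$ and $\mathbb P^\circ_\nu$, we have $\mathbb E|\Lambda^\circ|\approx0$.*

*Intuition.* Both processes reverse their early sign. Rewarding a positive output is therefore almost the same as favoring a negative early sign, and that is how $\nu$ differs from $\mu$.

*Proof.* The two processes share their tape dynamics and their rule for drawing $g$. Their log-likelihood ratio is the sum of an early term,

$$
\log\frac{\sum_u\bar\mu(u)e^{\langle u,Y_1^U\rangle}}{\sum_u\bar\nu(u)e^{\langle u,Y_1^U\rangle}},
$$

and the Girsanov term on $[1,T]$ for the drift difference $\Delta=m[\mu_g]-m[\nu_g]$. Neither term's law depends on $d$. By Lemma B.3(a) and $|\Delta|\le2\kappa$, we have $\mathbb E\int_1^T|\Delta|^2dt\to0$ under either process as $\kappa\to\infty$. The Girsanov term therefore tends to zero in $L^1$.

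The early term and $r_\infty$ are bounded in terms of $\delta$ alone. Write $Y_1^U=c\kappa w_a+\xi$. The summand $u=c\kappa w_a$ dominates both sums with probability tending to one. Thus the early term tends in probability to $c\log\frac{1-\rho}\rho+O_\delta(1/M)$.

Similarly, $r_\infty(c')\to c'\log\frac{1-\rho}\rho+O_\delta(1/M)$ for $c'=\pm1$. By Lemma B.3(a), the output has brightness $c'=-c$ with probability tending to $1-1/M$. On that event the leading terms cancel. Hence $\limsup_{\kappa}\mathbb E|\Lambda^\circ|=O_\delta(1/M)$. ∎

### C.2 Proof of Theorem 4.1

*Proof.* **Step 1: Identify the unrestricted optimum.** Let $Z=\mathbb E_{p_f}e^r$ and $d\mathbb P^*=Z^{-1}e^r\,d\mathbb P_f$, with output law $p^*$. Since $\mathbb E_{p_f}e^{r_f}=1$, we have $|\log Z|\le\varepsilon$. For every $f'$,

$$
J(f')=\log Z-\mathrm{KL}(\mathbb P_{f'}\,\|\,\mathbb P^*). \tag{12}
$$

Theorem 3.2 gives $\mathrm{TV}(p_f,q_\sigma)\approx0$. Hence $r\approx r_\infty$ and $\mathrm{TV}(p^*,q_{\sigma'})\approx0$. By (11), $\mathrm{TV}(p^*,q)\approx0$.

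**Step 2: Show that $f_\star$ almost attains it.** By (F2),

$$
J(f_\star)=\mathbb E_{\mathbb P_{B_\nu}}\Big[r-\tfrac12\int_0^T|B_\nu-f|^2dt\Big].
$$

The quantity in brackets is $O(A^2d)$. The path laws under $\mathbb P_{B_\nu}$ and $\mathbb P^\circ_\nu$ are within $O(d^{-3})$, so we may replace the first by the second at cost $o(1)$.

Let $\|\cdot\|_\circ$ be the norm of $L^2(\mathbb P^\circ_\nu\otimes dt)$. Equations (8)–(10) and the bound $q_\nu\le C_\mu q_\mu$ give

$$
\|B_\nu-m^\circ_\nu\|_\circ=o(1),\qquad \|f-m^\circ_\mu\|_\circ^2\le C_\nu C_\mu H\varepsilon+o(1).
$$

Also $\frac12\|m^\circ_\nu-m^\circ_\mu\|_\circ^2=\mathrm{KL}(\mathbb P^\circ_\nu\|\mathbb P^\circ_\mu)$, which depends on neither $\varepsilon$ nor $d$. By the triangle inequality and Lemma C.1,

$$
J(f_\star)\approx\mathbb E_{\mathbb P^\circ_\nu}[r_\infty]-\mathrm{KL}(\mathbb P^\circ_\nu\,\|\,\mathbb P^\circ_\mu)=\mathbb E_{\mathbb P^\circ_\nu}\Lambda^\circ\approx0.
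$$

By (12), $J\le\varepsilon$ for all denoisers. This proves the last claim of the theorem.

**Step 3: Conclude for every RL solution.** Since $f_\star\in\mathcal F$, any $f'$ as in the theorem has $J(f')\ge J(f_\star)-\varepsilon$. By (12), $\mathrm{KL}(\mathbb P_{f'}\|\mathbb P^*)\le2\varepsilon-J(f_\star)\approx0$. Pinsker's inequality and Step 1 give $\mathrm{TV}(p_{f'},q)\approx0$. ∎

### C.3 Proof of Theorem 4.2

*Proof.* Take $f=B_\mu$, which is an $\varepsilon$-minimizer for large $d$, and take $r=r_f$. In the notation of Appendix C.2,

$$
Z=1,\qquad r=r_\infty+O(d^{-3}),\qquad \mathrm{TV}(p^*,q_{\sigma'})=O(d^{-3}).
$$

**Part 1: The re-noised loss.** This loss equals $\mathcal L_{p^*}$, so Theorem 3.2 applies with the kernel $\sigma'$. Since $\sigma'$ is $(\rho^\dagger,9)$-sharp, Lemma B.3(b) shows that every $\varepsilon$-minimizer satisfies

$$
p_{f',\eta}(\phi=1)\approx\rho^{\dagger\dagger}\approx\delta/2
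$$

uniformly in $\eta\in[1/H,H]$.

**Part 2: The trajectory loss.** The expression in parentheses in (5) is minus the log-density of $\mathbb P_{f'}$ relative to Wiener measure. Hence $\mathcal R(f')$ equals $\mathrm{KL}(\mathbb P^*\|\mathbb P_{f'})$ up to an additive constant. By Pinsker's inequality and (11), it suffices to show that this divergence is $\approx0$ at $f'=B_\nu$. There it equals $\mathbb E_{\mathbb P_{B_\mu}}[e^r\Lambda]$, where

$$
\Lambda=r+\int_0^T\big\langle B_\mu-B_\nu,\ dY_t-\tfrac12(B_\mu+B_\nu)\,dt\big\rangle.
$$

The two networks have the same tape part, so only the $M$ patch coordinates enter this integral. Their drifts are bounded by $\kappa$. Thus $\Lambda$ has second moment bounded independently of $d$ under both $\mathbb P_{B_\mu}$ and $\mathbb P^\circ_\mu$. These path laws are equivalent and within $O(d^{-3})$ of each other. By Cauchy–Schwarz, exchanging them changes the expectation by $o(1)$.

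The variable $\Lambda^\circ$ is given by the same expression with $(r_\infty,m^\circ_\mu,m^\circ_\nu)$ in place of $(r,B_\mu,B_\nu)$. By (8), (10) and $q_\mu\le C_\nu q_\nu$, both $B_\mu-m^\circ_\mu$ and $B_\nu-m^\circ_\nu$ tend to zero in $L^2(\mathbb P^\circ_\mu\otimes dt)$. Itô's isometry then gives $\mathbb E_{\mathbb P^\circ_\mu}|\Lambda-\Lambda^\circ|=o(1)$. Finally, $e^r=O_\delta(1)$, so Lemma C.1 yields

$$
\mathrm{KL}(\mathbb P^*\,\|\,\mathbb P_{B_\nu})\le O_\delta(1)\,\mathbb E_{\mathbb P^\circ_\mu}|\Lambda^\circ|+o(1)\approx0. \qquad∎
$$
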